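# SEMICONTINUITY DEFECTS AND OPTIMALITY CONDITIONS FOR DIRECTIONAL PARETO EFFICIENCY IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chelmuş and Durea proved, in finite dimensions, a Fritz John rule for directional Pareto minima of problems governed by Lipschitz-like set-valued maps with locally closed graphs. Rules of this kind are known in Asplund spaces. We prove one in arbitrary Banach spaces, for a convex cone of directions and dually compact (for instance, solid) convex ordering cones. The coderivatives are built from bounded nets of $\varepsilon$-normals, where $\varepsilon$ tends to a defect of lower semicontinuity of the data, measured in the topology generated by the operators into Asplund spaces. The defect cannot be replaced by a smaller multiple of itself. It vanishes for several classes of nonconvex data on non-Asplund spaces. When it vanishes and the spaces are weakly compactly generated, the rule holds with the usual Mordukhovich coderivatives.

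We also prove two converse results. The topology we use is the finest locally convex topology, coarser than the norm topology, for which lower semicontinuity guarantees the rule. For single-valued Lipschitz data on a finite dimensional space, sequences can always replace nets, up to a closure, exactly when the output spaces have the Gelfand–Phillips property.

*2020 Mathematics Subject Classification.* 49J52, 49J53, 46B22, 90C29, 90C46.

*Key words and phrases.* Directional Pareto minimality, Fritz John conditions, non-Asplund spaces, exact penalization, Gelfand–Phillips property.

## 1. Introduction and notation

This paper is concerned with the multiplier rule obtained by Chelmuş and Durea [5] for the directional Pareto efficiency introduced in [6]. The problem under study is

$$(P)\qquad \text{minimize } F(x),\ \text{ subject to } 0\in G(x)+Q,$$

where $F:X\rightrightarrows Y$, $G:X\rightrightarrows Z$, the space $Y$ is ordered by a convex cone $K$, and $Q\subset Z$ is a convex cone. Minimality at $\bar x$ is tested only along a set $L$ of directions, which generates a convex cone. In [5, Theorem 4.5] the spaces are finite dimensional, $K$ and $Q$ are solid, and $F$ and $G$ are Lipschitz-like with locally closed graphs. The conclusion is that for a minimum point $(\bar x,\bar y)$ and $\bar z\in G(\bar x)\cap -Q$ there are $x^*\in L^+$ and a nonzero pair $(y^*,z^*)\in K^+\times Q^+$ with

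$$x^*\in D^*F(\bar x,\bar y)(y^*)+D^*G(\bar x,\bar z)(z^*),\tag{1.1}$$

where $D^*$ is the Mordukhovich coderivative.

Multiplier rules based on Fréchet normals and their limits are well developed in Asplund spaces: see Zheng and Ng [17], [18], Bao and Mordukhovich [1], and Cuong, Kruger and Thao [7]. Refinements along critical directions are due to Gfrerer [10] and, recently, to Mao and Ye [13]. In general Banach spaces the usual practice is to pass to larger objects, namely Clarke's normals [7], [18] or Ioffe's approximate subdifferential [8], [11], [12]. The reason is that every non-Asplund space contains a closed set whose limiting normal cone is trivial at all boundary points [9]. The closest result we know that keeps Fréchet-type constructions is that of Mordukhovich and Nghia [15]. They treat a scalar objective and a single-valued constraint with values in an arbitrary Banach space, the input space being Asplund.

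We have three aims. The first is a rule of the form (1.1) in which all three spaces are arbitrary Banach spaces (Theorem 4.1). We attach to each Lipschitz-like map a number, its defect, and we show that for dually compact ordering cones (1.1) holds with limits of bounded nets of $\varepsilon$-normals, where $\varepsilon$ tends to the defect. The defect is zero in Asplund spaces and in the setting of [15]. It is also zero for convex-valued maps from an Asplund space into any Banach space, and for natural nonconvex data on $C[0,1]$ and $L^\infty$. For zero defects and weakly compactly generated spaces we obtain (1.1) itself.

The second aim is to show that the defect is the right quantity: it cannot be multiplied by a constant smaller than one, and the topology in its definition cannot be replaced by a finer one. The third is to identify the output spaces in which nets are really needed. We do this for single-valued data on finite dimensional spaces.

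Section 2 introduces the defect and lists situations in which it vanishes. Section 3 contains the main tool, which lifts subgradients from finite dimensional subspaces to the whole space, and an exact penalization result. The optimality conditions are proved in Section 4 and the converse results in Section 5. Several ideas are borrowed. Restricting a function to finite dimensional subspaces is the basis of Ioffe's theory [11]; the new step is the return from these restrictions to $\varepsilon$-normals in the whole space. Critical directions are used as in [10], the translation of the ordering cone is standard (see [17]), and the use of rough convex functions in Theorem 5.2 follows [9].

Throughout, $X,Y,Z,W$ are nonzero real Banach spaces, and products carry the sum norm. We write $B(w,r)$ and $D(w,r)$ for open and closed balls, and $D_W$, $S_W$ for the closed unit ball and the unit sphere. For $A\subset W$, $d(w,A)$ is the distance from $w$ to $A$, $\operatorname{cone}A=[0,\infty)A$, and

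$$A^+:=\{w^*\in W^*\mid w^*(a)\ge0,\ \forall a\in A\}.$$

The weak$^*$ closure is denoted by $\operatorname{cl}^*$.

A map $F$ with graph $\operatorname{Gr}F$ is Lipschitz-like around $(\bar x,\bar y)\in\operatorname{Gr}F$, with constant $\lambda$, if

$$F(x')\cap V\subset F(x'')+\lambda\|x'-x''\|D_Y$$

for some neighborhood $V$ of $\bar y$ and all $x',x''$ near $\bar x$. By [14, Theorem 1.41], $F$ is Lipschitz-like around this point exactly when

$$\rho_F(x,y):=d(y,F(x))$$

is Lipschitz around it.

A Banach space is Asplund if its separable subspaces have separable duals. This class contains the reflexive spaces and is stable under finite products and closed subspaces.

## 2. Concepts of normality and semicontinuity

The following assumptions on the data of $(P)$ are in force throughout the paper.

**(A1)** $L\subset S_X$ and $M\subset S_Y$ are nonempty and closed, the closed cones $C:=\operatorname{cone}L$ and $K:=\operatorname{cone}M$ are convex, $M\cap-M=\emptyset$, and $Q$ is a closed convex cone.

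**(A2)** $\bar y\in F(\bar x)$ and $\bar z\in G(\bar x)\cap-Q$. The maps $F$ and $G$ are Lipschitz-like, with locally closed graphs, around $(\bar x,\bar y)$ and $(\bar x,\bar z)$, respectively.

**Definition 2.1** ([5]). The pair $(\bar x,\bar y)$ is an $(L,M)$-local directional Pareto minimum point for $(P)$, briefly an *$(L,M)$-minimum*, if for some neighborhood $U$ of $\bar x$,

$$\big(F(U\cap G^{-1}(-Q)\cap[\bar x+C])-\bar y\big)\cap-K=\{0\},$$

where $G^{-1}(-Q):=\{x\mid G(x)\cap-Q\ne\emptyset\}$.

In place of solidity we use a standard compactness condition (compare [17]).

**Definition 2.2.** The cone $K$ is *dually compact* if there is a finite set $A_K\subset Y$ such that $\|y^*\|\le\max_{A_K}y^*$ for all $y^*\in K^+$.

Every cone in a finite dimensional space has this property. So does every solid cone: if $D(v,r)\subset K$, take $A_K=\{v/r\}$.

For $\varepsilon\ge0$ and a function $\varphi:W\to\mathbb R\cup\{\infty\}$ finite at $s$, put

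$$\widehat\partial_\varepsilon\varphi(s):=\Big\{\xi\in W^*\ \Big|\ \liminf_{h\to0}\frac{\varphi(s+h)-\varphi(s)-\xi(h)}{\|h\|}\ge-\varepsilon\Big\}.$$

For $\varepsilon=0$ these are the Fréchet subgradients. When $\varphi$ is the indicator function of a set $S$, we get the set $\widehat N_\varepsilon(S,s)$ of $\varepsilon$-normals. The Mordukhovich cone $N(S,\bar s)$ consists of the weak$^*$ limits of sequences $\xi_n\in\widehat N_{\varepsilon_n}(S,s_n)$ with $\varepsilon_n\downarrow0$ and $s_n\to\bar s$ in $S$. The coderivative in (1.1) is

$$D^*F(\bar x,\bar y)(y^*):=\{x^*\mid (x^*,-y^*)\in N(\operatorname{Gr}F,(\bar x,\bar y))\}.$$

We need a variant with a tolerance, a direction, and bounded nets.

**Definition 2.3.** Let $\bar s\in S\subset W$, $\theta\ge0$ and $h\in W$. For $k\ge1$, let $\mathcal N_k$ be the union of the sets $\widehat N_{\theta+1/k}(S,\bar s+th')$ over all $0<t\le1/k$ and $\|h'-h\|\le1/k$ with $\bar s+th'\in S$. We put

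$$\overline N_\theta(S,\bar s;h):=\bigcup_{R>0}\bigcap_{k\ge1}\operatorname{cl}^*(\mathcal N_k\cap RD_{W^*}).$$

The corresponding coderivative in the direction $h=(u,a)$ is denoted by $\overline D^*_\theta F(\bar x,\bar y;u,a)$. We omit $\theta$ when $\theta=0$, and $h$ when $h=0$.

**Remark 2.4.** The cone $\overline N(S,\bar s)$ contains both $N(S,\bar s)$ and $\overline N(S,\bar s;h)$. Suppose that $W$ is weakly compactly generated (WCG), for instance separable or reflexive. Borwein and Fitzpatrick [2] proved that, for a decreasing sequence of bounded sets $A_k\subset W^*$, each point of $\bigcap_k\operatorname{cl}^*A_k$ is the weak$^*$ limit of a sequence $a_k\in A_k$. Hence $\overline N(S,\bar s)=N(S,\bar s)$ in WCG spaces.

Our approach moves the Asplund property from the space to a topology on it.

**Definition 2.5.** An *Asplund seminorm* on $W$ is a function $w\mapsto\|Tw\|$, where $T$ is a bounded linear operator from $W$ into an Asplund space. These seminorms generate the *Asplund topology* $\alpha=\alpha_W$.

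Sums and positive multiples of Asplund seminorms are Asplund seminorms. The topology $\alpha_W$ lies between the weak and norm topologies, and it equals the latter exactly when $W$ is Asplund. Bounded linear operators are continuous for the Asplund topologies.

**Definition 2.6.** Let $\varphi$ be Lipschitz around $s\in W$. For small $r>0$, put

$$\omega_\varphi(s,r):=\sup\big\{\varphi(w)-\liminf_i\varphi(w_i)\big\},$$

where the supremum is taken over all $w\in D(s,r)$ and all nets $(w_i)\subset D(s,r)$ that $\alpha$-converge to $w$. Put

$$\delta_\varphi(s):=\liminf_{r\downarrow0}\frac{\omega_\varphi(s,r)}r.$$

The *defect* of $F$ at $(\bar x,\bar y)$ is

$$\theta_F:=\lim_{\gamma\downarrow0}\ \sup\{\delta_{\rho_F}(s)\mid s\in B((\bar x,\bar y),\gamma)\}.$$

The defect $\theta_G$ of $G$ at $(\bar x,\bar z)$ is defined in the same way.

The defect is finite, being at most twice a local Lipschitz constant of $\rho_F$.

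**Proposition 2.7.** *Let $F$ be Lipschitz-like around $(\bar x,\bar y)$. Then $\theta_F=0$ in each of the following cases:*

(i) *the restriction of $\rho_F$ to a ball around $(\bar x,\bar y)$ is $\alpha$-lower semicontinuous;*

(ii) *$X$ and $Y$ are Asplund, or $\operatorname{Gr}F$ is convex;*

(iii) *$X$ is Asplund and every value of $F$ is a finite union of sets that are convex or weakly compact;*

(iv) *$F=f$ is single-valued, and there is a set $\Lambda\subset D_{Y^*}$ with $\|y\|=\sup_{y^*\in\Lambda}y^*(y)$ for all $y$, such that the functions $y^*\circ f$, $y^*\in\Lambda$, are $\alpha$-continuous on a common ball around $\bar x$;*

(v) *$F(x)=h_1(x)+F_0(h_2(x))$, where $h_1,h_2$ are strictly differentiable at $\bar x$, and $F_0$ is Lipschitz-like and satisfies (i) at $(h_2(\bar x),\bar y-h_1(\bar x))$.*

*Proof.* Case (i) is immediate, and (ii)–(iv) reduce to it. In (ii), either $\alpha$ is the norm topology, or $\rho_F$ is convex and continuous on a closed ball, hence weakly lower semicontinuous there.

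In (iii), each function $d(\cdot,F(x))$ is weakly lower semicontinuous. If $(x_i,y_i)$ $\alpha$-converges to $(x,y)$ inside a small ball, then $x_i\to x$ in norm. Therefore $\liminf\rho_F(x_i,y_i)=\liminf\rho_F(x,y_i)\ge\rho_F(x,y)$.

In (iv), $\rho_F(x,y)=\sup_{y^*\in\Lambda}y^*(y-f(x))$.

In (v), $\rho_F=\rho_{F_0}\circ H$ with $H(x,y)=(h_2(x),y-h_1(x))$. Let $A$ be the strict derivative of $H$ at $(\bar x,\bar y)$, let $\lambda$ be a local Lipschitz constant of $\rho_{F_0}$, and fix $\eta>0$. For $s$ near $(\bar x,\bar y)$ and small $r$, the function $\rho_F$ differs on $D(s,r)$ by at most $\lambda\eta r$ from the $\alpha$-lower semicontinuous function $\rho_{F_0}(H(s)+A(\cdot-s))$. Thus $\theta_F\le2\lambda\eta$. □

**Example 2.8.** (a) Let $X=C[0,1]$ and let $\phi:\mathbb R\to\mathbb R$ be any Lipschitz function. The operator $x\mapsto\phi\circ x\in C[0,1]$ satisfies (iv), with $\Lambda$ the signed point evaluations. The functional $x\mapsto\int_0^1\phi(x(t))\,dt$ also satisfies (iv), because the $L^2$ norm is an Asplund seminorm on $X$.

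(b) Let $\Gamma:\mathbb R^m\rightrightarrows\mathbb R^k$ have nonempty closed values and be Lipschitz for the Hausdorff distance. Between the corresponding $L^\infty$ spaces on $[0,1]$, define

$$F(x):=\{y\mid y(t)\in\Gamma(x(t))\text{ a.e.}\}.$$

A measurable selection of nearest points gives $\rho_F(x,y)=\operatorname{ess\,sup}_t d(y(t),\Gamma(x(t)))$. This function is Lipschitz. Passing to almost everywhere convergent subsequences shows that it is lower semicontinuous for the $L^2$ norm. Hence $\theta_F=0$.

## 3. Lifting and exact penalization results

We shall use Ekeland's variational principle in the following form.

**Lemma 3.1.** *Let $\varphi$ be finite at $s$ and lower semicontinuous on $D(s,r)$. Suppose that $\xi\in W^*$, $\varepsilon\ge0$ and $\beta>0$ satisfy*

$$\varphi(s+h)\ge\varphi(s)+\xi(h)-\varepsilon\|h\|-\beta r\quad\text{for }\|h\|\le r.$$

*Then $\xi\in\widehat\partial_{\varepsilon+2\beta}\varphi(s')$ for some $s'\in D(s,r/2)$.*

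*Proof.* Up to $\beta r$, the origin minimizes $\chi(h):=\varphi(s+h)-\xi(h)+\varepsilon\|h\|$ on $D(0,r)$. Ekeland's principle gives $h_0\in D(0,r/2)$ that minimizes $\chi+2\beta\|\cdot-h_0\|$ on $D(0,r)$. Take $s'=s+h_0$. □

The next result is the main tool of the paper. It uses the fact that a Lipschitz function on an Asplund space has Fréchet subgradients at a dense set of points [14, Corollary 2.29].

**Theorem 3.2.** *Let $\varphi$ be Lipschitz around a point $s$ of a Banach space $W$. Let $E\subset W$ be a finite dimensional subspace, and let $\zeta\in E^*$ be a Fréchet subgradient at $0$ of $\varphi(s+\cdot)|_E$. Then for all $\varepsilon>\delta_\varphi(s)$ and $\gamma>0$ there are $s'\in B(s,\gamma)$ and $\xi\in\widehat\partial_\varepsilon\varphi(s')$ with $\xi|_E=\zeta$.*

*Proof.* Subtracting a continuous affine function does not change $\omega_\varphi$. We may therefore assume that $s=0$, $\varphi(0)=0$ and $\zeta=0$. Write $\delta:=\delta_\varphi(0)$ and $\beta:=(\varepsilon-\delta)/7$. Choose $r\in(0,\gamma)$ such that $\varphi$ is Lipschitz on $D:=D(0,r)$ and

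$$\omega_\varphi(0,r)\le(\delta+\beta)r,\qquad \varphi\ge-\beta r\ \text{ on }E\cap D.\tag{3.1}$$

We claim that there are an Asplund space $V$ and a bounded operator $T:W\to V$, vanishing on $E$, such that

$$\varphi(h)+\|Th\|\ge-(\delta+3\beta)r\quad\text{for all }h\in D.\tag{3.2}$$

Let $P$ be a bounded projection onto $E$. If the claim fails, then for each Asplund seminorm $p$ there is $h_p\in D$ with

$$\varphi(h_p)+p(h_p-Ph_p)<-(\delta+3\beta)r.$$

The Asplund seminorms are directed by the pointwise order, so $(h_p)$ is a net. If $p\ge kp_0$, then $p_0(h_p-Ph_p)\le k^{-1}\sup_D|\varphi|$. Hence $h_p-Ph_p\to0$ in $\alpha$.

Along a subnet, $Ph_p$ converges in norm to some $e\in E$. Then $h_p\to e$ in $\alpha$, and $e\in D$ because $D$ is weakly closed. By (3.1),

$$-\beta r\le\varphi(e)\le\liminf\varphi(h_p)+(\delta+\beta)r\le-2\beta r.$$

This contradiction proves the claim.

Put $\nu:=\delta+4\beta$ and define on $V$ the $1$-Lipschitz function

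$$\mu(w):=\inf_{h\in D}\{\varphi(h)+\nu\|h\|+\|Th-w\|\}.$$

Note that $\mu(w)\le\|w\|$. Since $V$ is Asplund, $\mu$ has a Fréchet subgradient $w^*$ at some $w$ with $\|w\|\le\beta r/8$. Choose $0<r'<\beta r/(2\nu)$ such that

$$\mu(w+Th)\ge\mu(w)+w^*(Th)-\beta\|h\|\quad\text{for }\|h\|\le r'.\tag{3.3}$$

Then choose $h_0\in D$ with

$$\varphi(h_0)+\nu\|h_0\|+\|Th_0-w\|\le\mu(w)+\beta r'.$$

Since $r'<r/8$, inequality (3.2) gives

$$\nu\|h_0\|\le(\delta+3\beta)r+2\|w\|+\beta r'<\nu r-\beta r/2.$$

Thus $D(h_0,r')\subset D$. For $\|h\|\le r'$ we may test the infimum defining $\mu(w+Th)$ with $h_0+h$, which yields

$$\mu(w+Th)\le\varphi(h_0+h)-\varphi(h_0)+\nu\|h\|+\mu(w)+\beta r'.$$

Together with (3.3), this gives

$$\varphi(h_0+h)\ge\varphi(h_0)+(T^*w^*)(h)-(\nu+\beta)\|h\|-\beta r'.$$

As $\nu+3\beta=\varepsilon$, Lemma 3.1 shows that $\xi:=T^*w^*$ belongs to $\widehat\partial_\varepsilon\varphi(s')$ for some $s'\in D$. Finally, $\xi$ vanishes on $E$ because $T$ does. □

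We now pass from subgradients of $\rho_F$ to normals to the graph, by a familiar argument for distance functions (compare [14, Section 1.3.3]). In finite dimensions, a limiting subgradient of a Lipschitz function at a point is a limit of Fréchet subgradients at points tending to it.

**Proposition 3.3.** *There is $R>0$ such that each $\gamma\in(0,1]$ admits a neighborhood $U_\gamma$ of $(\bar x,\bar y)$ with the following property. Let $s\in\operatorname{Gr}F\cap U_\gamma$, let $E\subset X\times Y$ be a finite dimensional subspace, and let $\zeta$ be a limiting subgradient at $0$ of $\rho_F(s+\cdot)|_E$. Then for every $\nu>0$ there are $s'\in\operatorname{Gr}F\cap B(s,\nu)$ and*

$$\xi\in\widehat N_{\theta_F+\gamma}(\operatorname{Gr}F,s')\quad\text{with}\quad\|\xi\|\le R,\quad\|\xi|_E-\zeta\|\le\nu.$$

*Proof.* Fix a closed ball around $(\bar x,\bar y)$ on which $\rho_F$ is $\lambda_0$-Lipschitz and whose intersection with $\operatorname{Gr}F$ is closed. Put $R:=\lambda_0+\theta_F+1$. Let $U_\gamma$ be a smaller concentric open ball on which $\delta_{\rho_F}<\theta_F+\gamma/4$. We may assume that $B(s,\nu)\subset U_\gamma$.

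Approximate $\zeta$ by a Fréchet subgradient of the restriction at a nearby point of $s+E$, and apply Theorem 3.2 at that point. Since $\rho_F(s)=0$, we obtain $s_1=(x_1,y_1)$ and $\xi\in\widehat\partial_{\theta_F+\gamma/4}\rho_F(s_1)$ with

$$\|s_1-s\|+\rho_F(s_1)<\nu/2,\qquad\|\xi|_E-\zeta\|\le\nu.$$

The Lipschitz property gives $\|\xi\|\le R$. Choose $0<r<\nu/4$ such that

$$\rho_F(s_1+h)\ge\rho_F(s_1)+\xi(h)-(\theta_F+\gamma/2)\|h\|\quad\text{for }\|h\|\le r.$$

Take $y_2\in F(x_1)$ with $\|y_2-y_1\|\le\rho_F(s_1)+\gamma r/4$, and put $s_2:=(x_1,y_2)$. Then $D(s_2,r)\subset B(s,\nu)$. If $\|h\|\le r$ and $s_2+h\in\operatorname{Gr}F$, then $\rho_F(s_1+h)\le\|y_2-y_1\|$, whence

$$0\ge\xi(h)-(\theta_F+\gamma/2)\|h\|-\gamma r/4.$$

It remains to apply Lemma 3.1 to the indicator function of $\operatorname{Gr}F$ at $s_2$. □

The other ingredient is a penalization of $(P)$ along a critical direction.

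**Definition 3.4.** A triple $(u,a,b)\in C\times(-K)\times\operatorname{cl}\operatorname{cone}(-Q-\bar z)$ is *critical* if there is a sequence $t_n\downarrow0$ with

$$\rho_F(\bar x+t_nu,\bar y+t_na)+\rho_G(\bar x+t_nu,\bar z+t_nb)=o(t_n).$$

The zero triple is always critical. The following error bound will be used only for Karush–Kuhn–Tucker conditions.

**(E)** There is $\kappa>0$ such that, for every $(x,z)\in\operatorname{Gr}G$ near $(\bar x,\bar z)$ with $x\in\bar x+C$, some $(x',z')\in\operatorname{Gr}G\cap[(\bar x+C)\times(-Q)]$ satisfies $\|(x',z')-(x,z)\|\le\kappa\,d(z,-Q)$.

**Proposition 3.5.** *Let $(\bar x,\bar y)$ be an $(L,M)$-minimum and let $(u,a,b)$ be critical, with sequence $(t_n)$. Fix $v\in M$ and $c\in(0,1]$, and put $\bar p:=(\bar x,\bar y,\bar z)$ and*

$$\pi_n(y,z):=c\,d(y,\bar y-t_n^2v-K)+d(z,-Q).$$

*There are positive numbers $\eta_n\to0$ and points $p_n=(x_n,y_n,z_n)$ with $t_n^{-1}(p_n-\bar p)\to(u,a,b)$ such that, for large $n$:*

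(i) *$p_n$ is a local minimum point on $(\bar x+C)\times Y\times Z$ of $\Phi_n+\eta_n\|\cdot-p_n\|$, where*

$$\Phi_n(x,y,z):=\pi_n(y,z)+(1+2\eta_n)\big(\rho_F(x,y)+\rho_G(x,z)\big);$$

(ii) *$y_n\in F(x_n)$, $z_n\in G(x_n)$ and $\pi_n(y_n,z_n)>0$;*

(iii) *if (E) holds and $c\lambda\kappa<1$, where $\lambda$ is a Lipschitz-like constant of $F$, then $z_n\in-Q$.*

*Proof.* Since $a\in-K$ and $Q$ is convex, $\pi_n(\bar y+t_na,\bar z+t_nb)=o(t_n)$. We can therefore choose positive $\eta_n\to0$ such that $\pi_n+2\rho_F+2\rho_G$ is at most $\eta_n^2t_n$ at $\bar p+t_n(u,a,b)$ for large $n$. The same bound then holds for $\Phi_n$.

Let $\Sigma$ be the intersection of $(\bar x+C)\times Y\times Z$ with a fixed small closed ball around $\bar p$. On $\Sigma$ the function $\Phi_n$ is continuous and nonnegative. Ekeland's principle gives a point $p_n$, within $\eta_nt_n$ of $\bar p+t_n(u,a,b)$, that minimizes $\Phi_n+\eta_n\|\cdot-p_n\|$ on $\Sigma$. This proves (i). The comparison points used below tend to $\bar p$, so they lie in $\Sigma$ for large $n$.

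Suppose that $\rho_F(x_n,y_n)>0$. Take $y'\in F(x_n)$ with

$$(1+\eta_n)\|y'-y_n\|<(1+2\eta_n)\rho_F(x_n,y_n).$$

Since $\pi_n$ is $1$-Lipschitz, the point $(x_n,y',z_n)$ contradicts the minimality of $p_n$. Thus $\rho_F(x_n,y_n)=0$, and local closedness gives $y_n\in F(x_n)$. In the same way, $z_n\in G(x_n)$.

If $\pi_n(y_n,z_n)=0$, then $x_n$ is feasible and $y_n-\bar y\in-t_n^2v-K\subset-K\setminus\{0\}$. This contradicts Definition 2.1 and proves (ii).

For (iii), suppose that $\Delta:=d(z_n,-Q)>0$. Take $(x',z')$ from (E), and then $y'\in F(x')$ with $\|y'-y_n\|\le\lambda\kappa\Delta$. For $p':=(x',y',z')$ and large $n$,

$$\Phi_n(p')+\eta_n\|p'-p_n\|-\Phi_n(p_n)\le\big(c\lambda\kappa-1+\eta_n(1+\lambda)\kappa\big)\Delta<0,$$

which is impossible. □

## 4. Optimality conditions in arbitrary Banach spaces

We can now prove the main result. Apart from (A2), it places no condition on the maps.

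**Theorem 4.1.** *Let $X,Y,Z$ be Banach spaces, assume (A1) and (A2), and let $K$ and $Q$ be dually compact. Let $(\bar x,\bar y)$ be an $(L,M)$-minimum for $(P)$. Then for every critical triple $(u,a,b)$ there are $x^*\in L^+$, $y^*\in K^+$ and $z^*\in Q^+$ such that*

$$x^*\in\overline D^*_{\theta_F}F(\bar x,\bar y;u,a)(y^*)+\overline D^*_{\theta_G}G(\bar x,\bar z;u,b)(z^*),\tag{4.1}$$

$$x^*(u)=y^*(a)=z^*(b)=z^*(\bar z)=0,\tag{4.2}$$

$$\max\{\|y^*\|,\|z^*\|\}\le1\le\max\Big\{\max_{A_K}y^*,\ \max_{A_Q}z^*\Big\}.\tag{4.3}$$

*Proof.* Apply Proposition 3.5 with $c=1$. After discarding finitely many indices, its conclusions hold for all $n$, and $\eta_n\le1/2$. We may also choose $\gamma_n\to0$ such that $(x_n,y_n)$ and $(x_n,z_n)$ lie in the neighborhoods $U_{\gamma_n}$ that Proposition 3.3 gives for $F$ and $G$, respectively.

Consider the pairs $i=(n,E)$, where $E=E_X\times E_Y\times E_Z$ is a product of finite dimensional subspaces and $x_n-\bar x\in E_X$. With the componentwise order they form a directed set.

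Fix $i=(n,E)$ and restrict the problem in Proposition 3.5(i) to $p_n+E$. In finite dimensions, at a local minimum point of a sum of Lipschitz functions over a closed convex set, zero is a sum of limiting subgradients of the terms and a normal to the set [14, Theorem 2.33]. Moreover, by the Hahn–Banach theorem, every subgradient of the restriction of the continuous convex function $\pi_n$ extends to a subgradient of $\pi_n$.

We thus obtain $(y_i^*,z_i^*)\in\partial\pi_n(y_n,z_n)$, and limiting subgradients $\zeta_1,\zeta_2$ at $0$ of

$$\rho_F((x_n,y_n)+\cdot)|_{E_X\times E_Y}\quad\text{and}\quad\rho_G((x_n,z_n)+\cdot)|_{E_X\times E_Z},$$

such that

$$(1+2\eta_n)[\zeta_1(x,y)+\zeta_2(x,z)]+y_i^*(y)+z_i^*(z)\ge-\eta_n\|(x,y,z)\|$$

for all $(x,y,z)\in E$ with $x\in\operatorname{cone}(\bar x+C-x_n)$. This last cone contains $C$ and $\bar x-x_n$.

Proposition 3.3 with $\nu=t_n^2$ gives functionals

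$$\xi_{1i}\in\widehat N_{\theta_F+\gamma_n}(\operatorname{Gr}F,s_{1i}),\qquad\xi_{2i}\in\widehat N_{\theta_G+\gamma_n}(\operatorname{Gr}G,s_{2i}),$$

bounded independently of $i$, where $s_{1i}$ and $s_{2i}$ are within $t_n^2$ of $(x_n,y_n)$ and $(x_n,z_n)$. For the same triples $(x,y,z)$ as above,

$$(1+2\eta_n)[\xi_{1i}(x,y)+\xi_{2i}(x,z)]+y_i^*(y)+z_i^*(z)\ge-(\eta_n+4t_n^2)\|(x,y,z)\|.\tag{4.4}$$

By the Banach–Alaoglu theorem, a subnet of $(\xi_{1i},\xi_{2i},y_i^*,z_i^*)$ converges weak$^*$ to some $(\xi_1,\xi_2,y^*,z^*)$. Definition 2.3 gives

$$\xi_1\in\overline N_{\theta_F}(\operatorname{Gr}F,(\bar x,\bar y);(u,a)),\qquad\xi_2\in\overline N_{\theta_G}(\operatorname{Gr}G,(\bar x,\bar z);(u,b)).$$

Each fixed element of $C\times Y\times Z$ eventually belongs to $E$. Hence (4.4) yields

$$\xi_1(x,y)+\xi_2(x,z)+y^*(y)+z^*(z)\ge0\quad\text{on }C\times Y\times Z.$$

It follows that $\xi_1=(x_1^*,-y^*)$, $\xi_2=(x_2^*,-z^*)$ and $x^*:=x_1^*+x_2^*\in L^+$. This proves (4.1).

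The function $\pi_n$ does not increase along $-K\times-Q$, so $(y_i^*,z_i^*)\in K^+\times Q^+$. Subgradients of the distance to a closed convex set have norm at most one, and exactly one at points outside the set. Since $\pi_n(y_n,z_n)>0$, we get $\max\{\|y_i^*\|,\|z_i^*\|\}=1$. Thus $(y_i^*,z_i^*)$ satisfies (4.3). The sets $A_K$ and $A_Q$ are finite, so both (4.3) and membership in $K^+\times Q^+$ pass to the limit.

It remains to prove (4.2). Use (4.4) with $y=0$, $z=0$ and $x=t_n^{-1}(\bar x-x_n)$, which tends to $-u$ in norm. This gives $x^*(u)\le0$, hence $x^*(u)=0$.

For each $z\in-Q$, the function $\pi_n$ vanishes at $(\bar y-t_n^2v,z)$. The subgradient inequality gives

$$y_i^*(y_n-\bar y+t_n^2v)+z_i^*(z_n-z)\ge0.$$

With $z=0$ we obtain $z^*(\bar z)\ge0$, so $z^*(\bar z)=0$. With $z=\bar z$, after division by $t_n$, we obtain $y^*(a)+z^*(b)\ge0$. Both terms are nonpositive, so both vanish. □

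The quantitative normalization (4.3) matters when the defects are positive, since every functional of norm at most $\varepsilon$ is an $\varepsilon$-normal. For zero defects we get an exact rule.

**Corollary 4.2.** *In the setting of Theorem 4.1, suppose that $\theta_F=\theta_G=0$, as in any of the cases of Proposition 2.7. Then there are $x^*\in L^+$ and a nonzero pair $(y^*,z^*)\in K^+\times Q^+$ such that*

$$x^*\in\overline D^*F(\bar x,\bar y)(y^*)+\overline D^*G(\bar x,\bar z)(z^*)\tag{4.5}$$

*and $z^*(\bar z)=0$. If $X,Y,Z$ are WCG, then (1.1) holds. If $(v,q)\in\operatorname{int}K\times\operatorname{int}Q$, the multipliers can be scaled so that $y^*(v)+z^*(q)=1$.*

*Proof.* Apply Theorem 4.1 to the zero triple and use Remark 2.4. A nonzero element of $K^+\times Q^+$ is positive at $(v,q)$, which gives the last assertion. □

**Remark 4.3.** For finite dimensional spaces and solid cones, Corollary 4.2 gives [5, Theorem 4.5]. The same conclusion, with the same coderivatives, now holds for the data of Example 2.8(a) on $C[0,1]$. It also holds for all convex-valued maps satisfying (A2) from a reflexive space into separable Banach spaces. In Asplund spaces that are not WCG, our argument gives (4.5) only; it does not reprove the sequential results known there.

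The error bound removes the compactness condition on $Q$ and makes the multiplier of the objective nonzero.

**Theorem 4.4.** *Assume (A1), (A2), (E) and $\theta_F=\theta_G=0$, and let $K$ be dually compact. If $(\bar x,\bar y)$ is an $(L,M)$-minimum, then for every critical triple there are $x^*\in L^+$, $y^*\in K^+\setminus\{0\}$ and $z^*\in Q^+$ satisfying (4.1) and (4.2).*

*Proof.* Repeat the proof of Theorem 4.1 with $c$ so small that Proposition 3.5(iii) applies. The choice $c=1$ and the dual compactness were used only to obtain (4.3). Now $z_n\in-Q$ and $\pi_n(y_n,z_n)>0$, so $y_n\notin\bar y-t_n^2v-K$. Hence $\|y_i^*\|=c$, and in the limit $\max_{A_K}y^*\ge c$. □

## 5. Sharpness of the optimality conditions

We examine in turn the size of the tolerance, the choice of the topology, and the use of nets. Below, $(e_k)$ is the unit vector basis of $\ell^1$.

**Example 5.1.** Theorem 4.1 becomes false if $\theta_F$ is replaced by $c\theta_F$ with a fixed $c\in[0,1)$.

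Let $X=\ell^1$, $Y=Z=\mathbb R$, $K=Q=[0,\infty)$, $A_K=A_Q=\{1\}$, $L=\{e_1\}$ and $G\equiv\mathbb R$. For $\vartheta\in(0,1)$, put

$$F(x):=[x_1-\vartheta\|x\|,\infty).$$

The origin is an $(L,M)$-minimum. Since $\theta_G=0$ and $\operatorname{Gr}G$ is the whole space, (4.1) forces $z^*=0$. Then (4.3) forces $y^*=1$.

If a net $(x^i)$ converges coordinatewise to $x$ in $\ell^1$, then $\|x^i-w\|-\|x^i-x\|\to\|x-w\|$ for every $w$. For a net inside a ball of radius $r$, take for $w$ first the center of the ball and then $0$. This gives $\limsup\|x^i\|\le\|x\|+r$. As $\rho_F(x,y)=\max\{x_1-\vartheta\|x\|-y,0\}$, it follows that $\theta_F\le\vartheta$.

Now let $(x^*,-y^*)\in\widehat N_\varepsilon(\operatorname{Gr}F,(x,y))$. For small $t>0$, choose $k\ge2$ with $|x_k|\le t^2$. Both points $(x\pm te_k,\ y-\vartheta(t-2t^2))$ belong to $\operatorname{Gr}F$. Adding the two normal inequalities and letting $t\downarrow0$, we get $\vartheta y^*\le\varepsilon(1+\vartheta)$.

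The modified rule would therefore imply $1\le c(1+\vartheta)$, which fails for small $\vartheta$.

For the next theorem we use Stegall's factorization theorem ([16]; see also [4, Chapter 5]) in the following form. Let $B\subset W^*$ be weak$^*$ compact and absolutely convex. If every nonempty weak$^*$ compact convex subset of $B$ has weak$^*$ slices of arbitrarily small norm diameter, then $B\subset T^*(D_{V^*})$ for some bounded operator $T$ from $W$ into an Asplund space $V$.

**Theorem 5.2.** *Let $\tau_X,\tau_Y,\tau_Z$ be Hausdorff locally convex topologies on $X,Y,Z$, coarser than the norm topologies. The following are equivalent:*

(a) *$\tau_X\subset\alpha_X$, $\tau_Y\subset\alpha_Y$ and $\tau_Z\subset\alpha_Z$;*

(b) *whenever (A1) and (A2) hold, $K$ and $Q$ are solid, and $\rho_F,\rho_G$ are lower semicontinuous for $\tau_X\times\tau_Y$ and $\tau_X\times\tau_Z$ on balls around the reference points, an $(L,M)$-minimum satisfies (4.5) for some $x^*\in L^+$ and some nonzero $(y^*,z^*)\in K^+\times Q^+$.*

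*Proof.* That (a) implies (b) follows from Proposition 2.7(i) and Corollary 4.2. For the converse, suppose that (a) fails. In each of the three spaces $W$, fix $e_W\in S_W$ and a $\tau_W$-continuous linear functional $l_W$ with $l_W(e_W)=1$.

Select one space $W$ with $\tau_W\not\subset\alpha_W$. It carries a $\tau_W$-continuous seminorm $p$ that is not $\alpha$-continuous. The seminorm $p_0(w):=p(w-l_W(w)e_W)$ has the same two properties, because $p\le p_0+p(e_W)|l_W|$. In particular, $p_0$ is not dominated by an Asplund seminorm. By Stegall's theorem, $\{w^*\mid w^*\le p_0\}$ contains a nonempty weak$^*$ compact convex set $\Gamma$ all of whose weak$^*$ slices have diameter greater than some $\gamma>0$.

Let $\sigma$ be the support function of $\Gamma$ and put $\psi_W:=l_W+\sigma$. Given $w\in W$ and $t>0$, the slice $\{\xi\in\Gamma\mid\xi(w)>\sigma(w)-t\gamma/4\}$ contains $\xi_1,\xi_2$ with $(\xi_1-\xi_2)(h)>\gamma$ for some $h\in S_W$. Hence

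$$\psi_W(w+th)+\psi_W(w-th)-2\psi_W(w)\ge t\gamma/2.\tag{5.1}$$

In the other two spaces put $\psi:=l$. In all three spaces, $\psi$ is sublinear and $\tau$-continuous, and $\psi(w+te)=\psi(w)+t$ for $t\in\mathbb R$.

Let $L:=\{e_X\}$, $K:=\operatorname{cone}D(e_Y,r)$ and $Q:=\operatorname{cone}D(e_Z,r)$. Here $r\in(0,1)$ is so small that $\psi_Y<0$ on $-K\setminus\{0\}$ and $\psi_Z<0$ on $-Q\setminus\{0\}$. All reference points will be the origins.

Suppose first that the selected space is $X$ or $Y$. Take $G\equiv Z$ and

$$F(x):=\{y\mid\Psi(x,y)\ge0\},\qquad\Psi(x,y):=\psi_X(-x)+\psi_Y(y).$$

Since $F(x)=F(0)-\psi_X(-x)e_Y$, condition (A2) holds. The values of $F$ are unions of half-spaces, so

$$\rho_F(x,y)=\inf_{\xi\in\partial\psi_Y(0)}\frac{\max\{-\psi_X(-x)-\xi(y),0\}}{\|\xi\|}.$$

The functionals in $\partial\psi_Y(0)$ are $\tau_Y$-equicontinuous and satisfy $\|\xi\|\ge\xi(e_Y)=1$. Thus $\rho_F$ is $\tau_X\times\tau_Y$-continuous. If $y\in F(te_X)$ with $t\ge0$, then $\psi_Y(y)\ge t$. Hence the origin is an $(L,M)$-minimum.

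Let $\varepsilon>0$ and $\xi\in\widehat N_\varepsilon(\operatorname{Gr}F,s)$. Put $e:=(0,e_Y)$ and $\beta:=-\xi(e)$, and let $\lambda$ be a Lipschitz constant of $\Psi$. Since $s+te\in\operatorname{Gr}F$ for $t\ge0$, we have $\beta\ge-\varepsilon$. With $\Delta(h):=\Psi(s+h)-\Psi(s)$, the point $s+h-\Delta(h)e$ lies in $\operatorname{Gr}F$. Consequently,

$$\xi(h)+\beta\Delta(h)\le2\varepsilon(1+\lambda)\|h\|\quad\text{for all small }h.$$

Adding these inequalities for the two opposite increments given by (5.1), we find $\beta\le8\varepsilon(1+\lambda)/\gamma$. The same inequalities then give

$$\|\xi\|\le2\varepsilon(1+\lambda)+\lambda|\beta|\le c_0\varepsilon,$$

with $c_0$ independent of $s$ and $\varepsilon$. Therefore $\overline N(\operatorname{Gr}F,0)=\{0\}$. The same is true for $\operatorname{Gr}G$, so (4.5) forces $(y^*,z^*)=0$.

Suppose now that the selected space is $Z$. Take

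$$G(x):=\{z\mid\psi_Z(z)\ge l_X(x)\},\qquad F(x):=\{y\mid l_X(x)+l_Y(y)\ge0\}.$$

The continuity assumptions hold as before. The origin is the only feasible point of $C$, and it gives an $(L,M)$-minimum. The argument above shows that $\overline N(\operatorname{Gr}G,0)=\{0\}$, while $\operatorname{Gr}F$ is a half-space. Thus (4.5) gives $z^*=0$, $y^*=tl_Y$ and $x^*=-tl_X$ for some $t\ge0$. The condition $x^*\in L^+$ forces $t=0$. In both cases (b) fails. □

For the norm topologies, Theorem 5.2 says that (4.5) holds for all such data exactly in Asplund spaces, in agreement with [9]. The next example shows that semicontinuity of $\rho_F$ cannot be weakened to closedness of the graph, even for the weak topology.

**Example 5.3.** Let $X=\ell^1$, $Y=\mathbb R\times\ell^1$, $K=\{(s,m)\mid\|m\|\le s\}$, $L=\{e_1\}$, $G\equiv Z=\mathbb R$ and $Q=[0,\infty)$. With $|x|:=(|x_k|)_k$, put

$$f(x):=\big(2x_1-\|x\|,\ \|x\|\,|x|\big).$$

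This map is locally Lipschitz, and the origin is an $(L,M)$-minimum.

Its graph is weakly closed. Indeed, let $(x^i,f(x^i))\to(x,s,m)$ weakly. Then $\|x^i\|\to\nu:=2x_1-s\ge\|x\|$, and $m=\nu|x|$ coordinatewise. Applying the functional that sums the coordinates gives $\nu\|x\|=\nu^2$. Hence $\nu=\|x\|$ and $(s,m)=f(x)$.

Let $(x^*,-s^*,-m^*)$ be an $\varepsilon$-normal to the graph at $(x,f(x))$, with $\|x\|\le1$. Testing with $x\pm te_k$, as in Example 5.1, gives

$$s^*\le2\|x\|\,\|m^*\|+5\varepsilon.$$

Limits of bounded nets at the origin therefore satisfy $s^*\le0$. Since $K^+=\{(s^*,m^*)\mid\|m^*\|\le s^*\}$, rule (4.5) has no nonzero multipliers.

We finally turn to sequences. A bounded subset of a Banach space is *limited* if every weak$^*$ null sequence of functionals converges uniformly on it. The space has the *Gelfand–Phillips property* if its limited sets are relatively compact. Spaces with weak$^*$ sequentially compact dual balls have this property, while $\ell^\infty$ does not. We use the theorem of Bourgain and Diestel [3] that every sequence in a limited set has a weakly Cauchy subsequence. For single-valued maps we omit the image point from the notation of coderivatives.

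**Theorem 5.4.** *Let $X$ be finite dimensional. The following are equivalent:*

(a) *$Y$ and $Z$ have the Gelfand–Phillips property;*

(b) *whenever (A1) and (A2) hold, $K$ and $Q$ are solid, and $F=f$, $G=g$ are single-valued, an $(L,M)$-minimum admits $x^*\in L^+$ and a nonzero $(y^*,z^*)\in K^+\times Q^+$ with*

$$x^*\in\operatorname{cl}D^*f(\bar x)(y^*)+\operatorname{cl}D^*g(\bar x)(z^*).$$

*If $\dim X=1$, the equivalence also holds without the closures.*

*Proof.* We may give $X$ a Euclidean norm. Assume (a). By Proposition 2.7(iii) and Corollary 4.2, it is enough to show that

$$\overline D^*f(\bar x)(y^*)\subset\operatorname{cl}D^*f(\bar x)(y^*),\tag{5.2}$$

since the same argument applies to $g$.

Let $x^*$ belong to the left-hand side. The values of $f$ near $\bar x$ lie in a separable closed subspace $Y_0$. Hence there are $x_n\to\bar x$ and a bounded sequence

$$(x_n^*,-y_n^*)\in\widehat N_{1/n}(\operatorname{Gr}f,(x_n,f(x_n)))$$

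with $x_n^*\to x^*$ and $y_n^*\to y^*$ pointwise on $Y_0$. For sufficiently small $r_n\downarrow0$, the maps

$$f_n(h):=r_n^{-1}\big(f(x_n+r_nh)-f(x_n)\big),\qquad h\in D_X,$$

are equi-Lipschitz and satisfy, uniformly on $D_X$,

$$y_n^*\circ f_n\ge x^*-o(1).\tag{5.3}$$

By the Arzelà–Ascoli theorem we may assume that $(y_n^*-y^*)\circ f_n$ converges to some $\phi$ in the space $\mathcal C$ of continuous real functions on $D_X$, with the uniform norm.

For an infinite set $I\subset\mathbb N$, consider all uniform limits $\lim_{n\in I}v_n^*\circ f_n$, where $(v_n^*)_{n\in I}$ is weak$^*$ null in $Y^*$. They form a linear subspace of $\mathcal C$; let $V_I$ be its closure. If $J\setminus I$ is finite, then $V_I\subset V_J$.

There is an infinite set $I$ such that $V_J=V_I$ for every infinite $J\subset I$. To construct it, let $(O_k)$ be a countable base of $\mathcal C$ and put $I_0:=\mathbb N$. Choose an infinite $I_k\subset I_{k-1}$ with $V_{I_k}\cap O_k\ne\emptyset$ if there is one, and put $I_k:=I_{k-1}$ otherwise. Take an infinite $I$ with every $I\setminus I_k$ finite. If $J\subset I$ and $V_J$ meets $O_k$, then so do $V_{J\cap I_{k-1}}$, $V_{I_k}$ and $V_I$. Thus $V_J\subset V_I$.

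We claim that $\phi\in V_I$. Let $m$ be a finite signed Borel measure on $D_X$ that annihilates $V_I$, and put $b_n:=\int f_n\,dm\in Y_0$. The bounded set $\{b_n\mid n\in I\}$ is limited. Otherwise there would be an infinite $J\subset I$ and a weak$^*$ null sequence $(v_n^*)_{n\in J}$ with $\inf_J|v_n^*(b_n)|>0$. A subsequence of $(v_n^*\circ f_n)$ would then converge to an element of $V_I$ not annihilated by $m$.

By (a), this set is relatively compact in $Y_0$. Therefore

$$\int\phi\,dm=\lim_{n\in I}(y_n^*-y^*)(b_n)=0,$$

and the Hahn–Banach theorem proves the claim.

Fix $\beta>0$. By the claim and (5.3), there is a weak$^*$ null sequence $(v_n^*)$ such that $(y^*+v_n^*)\circ f_n\ge x^*-\beta$ on $D_X$ for large $n\in I$. The function

$$(y^*+v_n^*)\circ f_n-x^*+2\beta\|\cdot\|^2$$

vanishes at $0$ and is positive on $S_X$. It therefore attains its minimum over $D_X$ at an interior point $h_n$. Consequently, $(x^*-4\beta h_n,\,-y^*-v_n^*)$ is a Fréchet normal to $\operatorname{Gr}f$ above $x_n+r_nh_n$. Passing to a subsequence, we find an element of $D^*f(\bar x)(y^*)$ within $4\beta$ of $x^*$. This proves (5.2).

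Suppose in addition that $X=\mathbb R$. If $V_I=\{0\}$, then $\phi=0$. The last argument then works with $v_n^*=0$ and $\beta=\beta_n\to0$, and gives $x^*\in D^*f(\bar x)(y^*)$.

If $V_I\ne\{0\}$, some limit $\lim_{n\in I}v_n^*\circ f_n$, with $(v_n^*)$ weak$^*$ null, is nonzero. Then there is $c>0$ such that, for large $n\in I$, $|(v_n^*\circ f)'|\ge c$ on a subset of $[x_n-r_n,x_n+r_n]$ of positive measure. Choose $x_n'$ in this subset at which $y^*\circ f$ is also differentiable. There are bounded scalars $\lambda_n$ with $((y^*+\lambda_nv_n^*)\circ f)'(x_n')=x^*$. Again $x^*\in D^*f(\bar x)(y^*)$.

Conversely, suppose that $Y$ lacks the Gelfand–Phillips property. Take differences of consecutive terms of a separated, weakly Cauchy sequence in a limited set. This gives a limited weakly null sequence $(w_k)_{k\ge0}$ bounded away from zero.

Fix $e\in S_Y$ and $l\in S_{Y^*}$ with $l(e)=1$. Subtracting $l(w_k)e$ and normalizing, we may assume that $l(w_k)=0$ and $\|w_k\|=1$. After passing to a subsequence, a norming functional of $w_k$ has absolute value at most $1/4$ at $w_{k+1}$. Then

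$$\|aw_k+bw_{k+1}\|\ge(a+b)/8\quad\text{for }a,b\ge0.\tag{5.4}$$

Indeed, use that functional if $a\ge b/2$, and the triangle inequality otherwise.

Define $\chi:\mathbb R\to Y$ by $\chi(t)=0$ for $t\le0$ and $\chi(2^{-k})=2^{-k}w_k$, with affine interpolation between these points and $\chi$ constant on $[1,\infty)$. Its nonzero slopes are the vectors $2w_k-w_{k+1}$, so it is Lipschitz. By (5.4), $\|\chi(t)\|\ge t/8$ on $[0,1]$.

Fix $e_X\in S_X$ and $l_X\in X^*$ with $l_X(e_X)=1$. Let $Q$ be any solid pointed closed convex cone, take $q\in\operatorname{int}Q$, and put

$$L:=\{e_X\},\qquad K:=\{y\mid 9\|y-l(y)e\|\le l(y)\},$$

$$f(x):=-l_X(x)e+\chi(l_X(x)),\qquad g(x):=-l_X(x)q.$$

The cone $K$ is closed, convex and pointed, and $e\in\operatorname{int}K$. Since $f(te_X)\notin-K$ for $0<t\le1$, the origin is an $(L,M)$-minimum.

Let $y_n^*\to y^*$ weak$^*$. The Lipschitz constant of $y_n^*\circ\chi$ on $(-\infty,2^{-j}]$ is at most

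$$3\sup_k|(y_n^*-y^*)(w_k)|+3\sup_{k\ge j}|y^*(w_k)|.$$

This tends to zero as $n,j\to\infty$, because $(w_k)$ is limited and weakly null. Hence $D^*f(0)(y^*)\subset\{-y^*(e)l_X\}$. Also, $D^*g(0)(z^*)=\{-z^*(q)l_X\}$.

For a nonzero pair in $K^+\times Q^+$, the inclusion in (b) would give $x^*(e_X)=-y^*(e)-z^*(q)<0$. Thus (b) fails.

If it is $Z$ that lacks the Gelfand–Phillips property, interchange the constructions of $(f,K)$ and $(g,Q)$. The origin is then an isolated feasible point of $C$, and the same computation applies. □

## 6. Concluding remarks

For Lipschitz-like data and dually compact convex cones, the Fritz John rule of [5] extends to every Banach space, with bounded nets and a tolerance equal to the defect of the data. When the defects vanish the rule is exact, and in WCG spaces it keeps its original form. Section 5 shows that, in this generality, neither the tolerance nor the nets can be dispensed with.

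Two questions remain open. We do not know whether the closures in Theorem 5.4 can be removed when $\dim X\ge2$. We also have no characterization of the spaces in which sequences suffice for all set-valued data of zero defect. By our results, it is sufficient that the three spaces be WCG, and necessary that $Y$ and $Z$ have the Gelfand–Phillips property.
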